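# The Optimal Round-by-Round Exploration Rate for Stochastic, Discrete Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how rarely a bandit strategy can pull a given sub-optimal arm in a given round. Let $K$ be the number of arms, and let $x$ be the round index times the divergence between that arm's mean and the best mean. We give a parameter-free strategy that pulls the arm with probability at most $(1+o(1))\log(x)/x$ until $x$ reaches $K$, up to a polylogarithmic factor, and at most $(1+o(1))/x$ afterwards. These bounds are uniform over the number of arms and over reward distributions that change adversarially while keeping their means. Both constants are optimal. In particular, the smallest $B$ for which the probability can always be kept below $B/x$ is $(1+o(1))\log K$. Every strategy with minimax-optimal regret needs $B$ to be at least of order $K$.

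---

## 1. Introduction

A gambler facing several slot machines must divide its pulls between the arm that looks best and the arms that might be better. The usual measure of success is regret, which adds up the losses over all rounds. Lai and Robbins [1] showed that regret must grow logarithmically, and they identified the best constant.

A sum can hide bad rounds. A strategy with optimal regret may still be likely to pull a poor arm at a particular time. A stronger guarantee controls $\mathbb{E}[\pi_k^i]$, the probability of pulling arm $i$ in round $k$, for every arm and every round.

Sledge and Príncipe [2] give guarantees of this form for two strategies based on the value of information. For VoIMix, their main result is $\mathbb{E}[\pi_k^i]=O(1/k)$, provided that the gambler knows a lower bound $d$ on the smallest gap between the best mean and the others. For AutoVoIMix, which does without $d$, the bound is $O(\log^{2\theta}(k)/k)$. The reward distributions may depend adversarially on the past, as long as their conditional means stay fixed.

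In this paper, we find the optimal form of this result under the same assumption. Write $\delta_i$ for the gap of arm $i$. Our strategy, PacedVoI, uses no knowledge of the gaps and satisfies

$$\mathbb{E}[\pi_k^i]\le\frac{\log K+C\log^{3/4}K}{2\delta_i^2k}$$

for every $K\ge2$, every round and every sub-optimal arm, with an absolute constant $C$. No strategy can lower the coefficient of $\log K$. The numerator falls to $1+o(1)$ once $\delta_i^2k$ is large and exceeds $K$ by a polylogarithmic factor. With the Bernoulli divergence in place of $2\delta_i^2$, the Lai–Robbins constant is then attained in each round.

Two difficulties arise. The first is that efficient strategies explore in bursts. We spread the bursts out by running the search at a random speed. The second is that the total number of pulls of an arm fluctuates by far more than the number made in a short window, so concentration inequalities alone cannot control the window. We handle this by randomizing the information budget.

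The remainder of the paper is organized as follows. Section 2 reviews earlier work. Section 3 gives the strategy and its guarantees, section 4 compares them with those of other methods, and section 5 concludes. All proofs are in appendix A.

## 2. Literature Review

Cumulative regret is well understood. The Lai–Robbins constant is attained by KL-UCB [3], and Burnetas and Katehakis [4] give the lower bound for general reward families. MOSS [5] and 1/2-Tsallis-INF [6] have the minimax order $\sqrt{KT}$ over $T$ rounds. Ménard and Garivier [7] and Lattimore [8] combine the two kinds of optimality. Playing from the empirical distribution of a strategy's past pulls turns a cumulative bound into a bound for one round [9], but it retains a factor of $\log k$.

Bounds of order $1/k$ for a single round go back to the $\epsilon$-greedy analysis of Auer, Cesa-Bianchi and Fischer [10], which needs the same input $d$ as VoIMix. Policy-gradient methods reach this order with gap-dependent learning rates [11,12]. For the soft-max gradient method with a constant rate, such dependence is necessary [13].

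The closest result is due to Zhan, Han and Zhang [14]. For independent rewards, they prove that 1/2-Tsallis-INF satisfies $\mathbb{E}[\pi_k^i]=O(K^4\delta_{\min}^{-8}\log^4(2K)/k)$ without knowing the gaps, where $\delta_{\min}$ is the smallest positive gap. We obtain the optimal dependence on both $K$ and the gap. We also show that no sharper analysis of 1/2-Tsallis-INF can do so.

Several of our ingredients are borrowed. The index is of the KL-UCB type [3], with the count-dependent confidence level introduced by Lai [15]. Its lower tail is handled by peeling, as in [5,7]. Randomized rounding of rewards is from Agrawal and Goyal [16]. Our random speed is a running version of the conversion in [9]. The lower bounds use the change of measure of [1] on problems with many equal arms, as in [8].

## 3. Methodology

There are $K\ge2$ arms. Arm $i$ has reward $X_k^i\in[0,1]$ in round $k$, and

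$$\mathbb{E}[X_k^i\mid\mathcal J_{k-1}]=\mu^i .$$

Here $\mathcal J_{k-1}$ contains everything that happened before round $k$, including the gambler's earlier randomization. The gambler then draws an arm from its policy $\pi_k$ with fresh randomness. We write $\mu^*=\max_j\mu^j$ and $\delta_i=\mu^*-\mu^i$. Several arms may be optimal.

We treat two choices of divergence together.

> **Quadratic Setting.** $D(p,q)=2(q-p)^2$. The means are arbitrary, and all constants are absolute.

> **Bernoulli Setting.** $D(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. The means lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. Constants may depend on $\kappa$, but the strategy does not use it.

### 3.1. Value of Information

The value of information [17] is the largest expected reward available under an information constraint. In [2], the constraint is placed on the policy. We place it on the reward model of each arm.

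The search proceeds in *steps* $s=1,2,\dots$, each of which records one observation. Let $A_s$ be the arm chosen at step $s$, and let $N^j(s)$ count the choices of arm $j$ up to step $s$. Let $\bar Y_n^j$ be the average of the first $n$ values recorded for arm $j$. For $\omega\ge0$, define the information budget

$$\varphi_\omega(\ell)=\ell_++(1+\omega)\,\ell_+^{3/4},\qquad \ell_+=\max(\ell,0),$$

and the value

$$W_n^j(s)=\max\big\{q\ge\bar Y_n^j:\ nD(\bar Y_n^j,q)\le\varphi_\omega(\log(s/n))\big\}. \tag{1}$$

In the Bernoulli setting, $q$ is restricted to $[0,1]$. The index of arm $j$ is

$$U^j(s)=\min_{1\le n\le N^j(s-1)}W_n^j(s), \tag{2}$$

which is $+\infty$ if the arm has not been chosen.

### 3.2. Value-of-Information Policies

**Algorithm 1: PacedVoI**

1. Set $\lambda=4+\log K$. Draw $\omega$ uniformly from $[0,1]$ and, independently, $u$ uniformly from $[1/\lambda,1]$.
2. In round $k=1,2,\dots$, set $s=\lceil uk\rceil$ and do one of the following.
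   - **Learning round**, if $s>\lceil u(k-1)\rceil$. Pull the arm $A_s$ with the largest $U^j(s)$, breaking ties by label. Record a one with probability equal to the reward, and a zero otherwise.
   - **Repeat round**, otherwise. Call arm $j$ *frequent* if $N^j(s)\ge s/(K\lambda^2)$. If $A_s$ is frequent, pull it again. If not, pull a frequent arm drawn with probability proportional to $N^j(s)$. Record nothing.

The two random parameters have the following roles.

> $u$**: Speed Term.** A fixed round corresponds to a nearly uniformly distributed step, so a burst of exploration is averaged over many rounds. Only frequent arms are repeated. An arm that is known to be poor therefore pays nothing for the repeats.

> $\omega$**: Budget Term.** Advancing the step count has nearly the same effect as slightly raising $\omega$. Averaging over $\omega$ converts the pulls in a short window into a small fraction of the pulls over a long range of budgets. The latter can be estimated accurately.

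### 3.3. Guarantees

For a sub-optimal arm $i$ and a round $k$, put $x=kD(\mu^i,\mu^*)$. There are a constant $C$ and a bounded function $\varepsilon$, with $\varepsilon(x)\to0$ as $x\to\infty$, such that for $x\ge3$,

$$\mathbb{E}[\pi_k^i]\le\begin{cases}\dfrac{\log x+C\log^{3/4}x}{x}&\text{if }x<K\log^{10}x,\\[3mm]\dfrac{1+\varepsilon(x)}{x}&\text{if }x\ge K\log^{10}x.\end{cases} \tag{3}$$

Neither $C$ nor $\varepsilon$ depends on $K$, on the means or on the reward distributions. Moreover, for every $x>0$,

$$\mathbb{E}[\pi_k^i]\le\frac{\log K+C\log^{3/4}K}{x}. \tag{4}$$

These bounds are proved in proposition A.4.

Proposition A.6 shows that they are optimal, even for independent Bernoulli rewards. The first line of (3) cannot be lowered by a constant factor throughout a range $x\le X$ with $X\le K$ large. The constant one in the second line cannot be lowered either. The best possible numerator in (4) is $(1+o(1))\log K$.

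## 4. Methodological Comparisons

Our comparisons are theoretical, and we report no simulations. The bounds for PacedVoI below are for the quadratic setting.

| Strategy | Gap information | Bound on $\mathbb{E}[\pi_k^i]$ |
|---|---|---|
| $\epsilon$-greedy [10], VoIMix [2] | $d<\delta_{\min}$ | $O(1/k)$, constant depending on $d$ |
| AutoVoIMix [2] | none | $O(\log^{2\theta}(k)/k)$ |
| 1/2-Tsallis-INF [14] | none | $O(K^4\delta_{\min}^{-8}\log^4(2K)/k)$ |
| PacedVoI, all rounds | none | $(1+o(1))\log(K)/(2\delta_i^2k)$ |
| PacedVoI, $x\ge K\log^{10}x$ | none | $(1+o(1))/(2\delta_i^2k)$ |

**Asymptotic Regret Discussions.** The regret after $T$ rounds is $R_T=\sum_{k\le T}\sum_i\delta_i\mathbb{E}[\pi_k^i]$. Summing (3) gives

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i:\delta_i>0}\frac{\delta_i}{D(\mu^i,\mu^*)}.$$

In the Bernoulli setting, this is the Lai–Robbins constant. No smaller constant depending only on the means is possible under our assumption, since it admits Bernoulli rewards.

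**Worst-Case Regret Discussions.** Let $B$ be the numerator of (4) in the quadratic setting. Then $\delta_i\mathbb{E}[\pi_k^i]\le(B\,\mathbb{E}[\pi_k^i]/2k)^{1/2}$. The Cauchy–Schwarz inequality gives $R_T\le\sqrt{2BKT}$.

This exceeds the minimax order by $\sqrt{\log K}$, and proposition A.6(c) shows that the excess is forced. Any strategy with $R_T=O(\sqrt{KT})$ needs a numerator at least of order $K$ in (4). This includes 1/2-Tsallis-INF, whose regret is at most $4\sqrt{KT}+1$ with the tuning of [6].

## 5. Conclusions

We have found the optimal constants in the round-by-round guarantee of [2]. They are attained without knowing the gaps, and they change from logarithmic to one when $x$ passes the number of arms.

The result has limits. PacedVoI is an index strategy rather than a Gibbs rule, and its guarantees average over $u$ and $\omega$. The error terms decay slowly. We claim nothing when an adversary can move the means. For independent non-Bernoulli rewards, we do not pursue the smaller distribution-dependent constants of [4].

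## Appendix A

In this section, we prove the claims of section 3.3. Constants $C$ may change between occurrences. In propositions A.1–A.4, asymptotic notation refers to $x\to\infty$ and is uniform in $K$, $k$, the means and the reward distributions. We assume that $x$ exceeds a sufficiently large constant, since (3) and (4) are otherwise trivial.

Given the past, a value recorded for arm $j$ is Bernoulli with mean $\mu^j$. We may therefore assume that the recorded values come from independent Bernoulli sequences, one per arm, which are independent of $u$ and $\omega$. The search $(A_s)$ is a function of these sequences and $\omega$. In particular, it is independent of $u$.

Let $r(p,q)=\operatorname{sign}(q-p)\sqrt{D(p,q)}$. Let $I=\mathbb R$ in the quadratic setting and $I=[\kappa/2,1-\kappa/2]$ in the Bernoulli setting. We use three standard facts.

- **(F1)** The function $r$ is increasing in $q$. For $p\le q$ and $\gamma\ge0$, we have $r(p,q)\ge\sqrt2(q-p)$ and $D(p,q+\gamma)\ge D(p,q)+2\gamma^2$.
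- **(F2)** For $p',q,q'\in I$ and $p\in[0,1]$, we have $|r(p,q)-r(p',q')|\le C(|p-p'|+|q-q'|)$. In the Bernoulli setting, this holds because $r$ is smooth on $(0,1)^2$ and bounded on $[0,1]\times I$.
- **(F3)** For real $n_0,v>0$, the maximal Chernoff inequality gives

$$\mathbb P\big(\exists n\ge n_0:r(\bar Y_n^j,\mu^j)\ge v\big)\le e^{-n_0v^2},\qquad \mathbb P\big(\exists n\ge n_0:|\bar Y_n^j-\mu^j|\ge v\big)\le2e^{-2n_0v^2}.$$

For a level $m\in I$ and real $s\ge1$, define the crossing time

$$Q^j(s,m,\omega)=\min\Big\{n\ge1:\sqrt n\,r(\bar Y_n^j,m)>\sqrt{\varphi_\omega(\log(s/n))}\Big\}.$$

It is non-decreasing in $s$ and $\omega$, and non-increasing in $m$. By (1) and (2),

$$U^j(s)\ge m\iff N^j(s-1)<Q^j(s,m,\omega). \tag{A.1}$$

Fix an optimal arm $*$ and a sub-optimal arm $i$. Write $\delta=\delta_i$, $g=r(\mu^i,\mu^*)$ and $\Lambda=\log x$. Then $x=kg^2$ and $\sqrt2\delta\le g\le C\delta\le C$.

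We first bound how long the optimal arm can be underestimated. For $0<\gamma\le\delta$, let $S_\gamma$ be the last step $s$ at which $Q^*(s,\mu^*-\gamma,0)$ is finite, or zero if there is none. Then $U^*(s)\ge\mu^*-\gamma$ for all $s>S_\gamma$.

**Proposition A.1.** For $z\ge1$,

$$\mathbb P(\gamma^2S_\gamma\ge z)\le Cz^{-1}\exp\big(-\tfrac12\log^{3/4}z\big).$$

In particular, the variables $\gamma^2S_\gamma$ are uniformly integrable over all problems and all $\gamma$.

**Proof:** Put $s=z/\gamma^2$ and $Z=\log z$. We may assume $Z\ge2$. If $S_\gamma\ge s$, then by monotonicity and (F1), some $n$ has $\bar Y_n^*<\mu^*$ and

$$D(\bar Y_n^*,\mu^*)>2\gamma^2+\varphi_0(\log(s/n))/n.$$

By (F3), the values $n>s$ contribute a probability of at most $e^{-2z}$. Divide the others into blocks $se^{-\ell-1/Z}<n\le se^{-\ell}$, where $\ell\in\{0,1/Z,2/Z,\dots\}$. By (F3), one block contributes at most

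$$\exp\big(-e^{-1/Z}\,[2e^{Z-\ell}+\ell+\ell^{3/4}]\big).$$

Let $t=Z-\ell$. We have $\ell^{3/4}\ge Z^{3/4}-t_+^{3/4}\ge Z^{3/4}-e^t$ and $e^t-t\ge|t|$. The bracket is therefore at least $Z+Z^{3/4}+|t|$. Since $e^{-1/Z}\ge1-1/Z\ge1/2$, the block contributes at most $\exp(2-Z-Z^{3/4}-|t|/2)$.

The sum over blocks is at most $CZe^{-Z-Z^{3/4}}$, which gives the tail bound. That bound is integrable in $z$. ∎

We next count all the choices of a sub-optimal arm.

**Proposition A.2.**

(a) Let $m\in I$ with $\mu^j<m\le2$, and put $h=r(\mu^j,m)$ and $\ell=\log(kh^2)$. If $\ell\ge1$, then $h^2\,\mathbb E[Q^j(k,m,\omega)]\le\ell+C\ell^{3/4}$.

(b) We have $g^2\,\mathbb E[N^i(k)]\le\Lambda+C\Lambda^{3/4}$.

(c) We have $g^2N^i(k)\le C\Lambda+\Xi$, where $\Xi\ge0$ belongs to a family that is uniformly integrable over all problems and rounds.

**Proof:** Let $\Phi=\varphi_1(\ell)$, and write $Q=Q^j(k,m,\omega)$. For $t\ge0$, take $n=\lceil(\sqrt\Phi+t)^2/h^2\rceil$. Since $n\ge1/h^2$, the budget at $n$ is at most $\Phi$. If $Q>n$, then $\sqrt n\,(h-r(\bar Y_n^j,m))\ge t$. By (F2) and (F3),

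$$\mathbb P\big(h\sqrt Q>\sqrt\Phi+h+t\big)\le2e^{-t^2/C}. \tag{A.2}$$

Integrating, and using $h\le C$, proves (a).

After step $S_\gamma$, arm $i$ can be chosen only if its index is at least $\mu^*-\gamma$. By (A.1),

$$N^i(k)\le S_\gamma+Q^i(k,\mu^*-\gamma,\omega).$$

For (b), take $\gamma=\delta\Lambda^{-1/4}$. Proposition A.1 gives $g^2\mathbb E[S_\gamma]\le C\Lambda^{1/2}$. By (F2), part (a) applies with $g(1-C\Lambda^{-1/4})\le h\le g$.

For (c), take $\gamma=\delta/2$, so that $g/C\le h\le g$. The claim follows from proposition A.1 and (A.2). ∎

Part (c) has two consequences that we use below:

$$g^2\,\mathbb E[N^i(k)\mathbf 1_G]=o(1)\quad\text{if }\ \mathbb P(G)\le C\Lambda^{-2}\ \text{ or }\ G\subseteq\{g^2N^i(k)\ge\Lambda^2\}. \tag{A.3}$$

The following window estimate is the main step. It says that late exploration is spread evenly in logarithmic time. For real $a$, we write $N^i(a)=N^i(\lfloor a\rfloor)$.

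**Proposition A.3.** Suppose that $x\ge K\Lambda^{10}$. Uniformly over $k/\Lambda^2\le a\le k$,

$$g^2\,\mathbb E[N^i(k)-N^i(a)]\le(1+o(1))\log(k/a)+o(1).$$

**Proof:** Put $\gamma=\delta\Lambda^{-2}$, $m_\pm=\mu^*\pm\gamma$ and $a'=a(1-1/\Lambda)$. We drop the superscript $i$ from $Q$ and $\bar Y$.

*Reduction to crossing times.* Let $E$ be the event that $S_\gamma\le a$ and that some step $s\in(a',a]$ has $U^{A_s}(s)<m_+$.

The first requirement fails with probability at most $C/(a\gamma^2)\le C\Lambda^6/x$. For the second, (A.1) shows that at most $\sum_jQ^j(k,m_+,\omega)$ steps up to $k$ have $U^{A_s}(s)\ge m_+$. Every arm has $r(\mu^j,m_+)\ge\gamma$, and $\log(z)/z$ decreases for $z\ge e$. By proposition A.2(a), the sum has mean at most $CK\Lambda/\gamma^2$. The interval $(a',a]$ contains at least $k/(2\Lambda^3)$ steps. Markov's inequality now gives

$$\mathbb P(E^c)\le CK\Lambda^8/x\le C\Lambda^{-2}.$$

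On $E$, the index of arm $i$ is below $m_+$ at some step in $(a',a]$. Hence $N^i(a)\ge Q(a',m_+,\omega)$. Any choice of arm $i$ in $(a,k]$ requires its count to be below $Q(k,m_-,\omega)$. Thus, on $E$,

$$N^i(k)-N^i(a)\le Q(k,m_-,\omega)-Q(a',m_+,\omega). \tag{A.4}$$

The right side is always non-negative.

*Location of the crossings.* Put $n_+=2\Lambda/g^2$ and $\rho_n=\log(n_+/n)$. Let $F$ be the event that

$$\sqrt n\,|\bar Y_n-\mu^i|\le\Lambda^{1/8}+\rho_n^{1/4}\quad\text{for all }n\le n_+.$$

This event is independent of $\omega$. Applying (F3) on the blocks $(2^{-l-1}n_+,2^{-l}n_+]$ gives

$$\mathbb P(F^c)\le\sum_{l\ge0}2\exp\big(-\Lambda^{1/4}-\sqrt{l\log2}\big)\le C\Lambda^{-2}.$$

Let $s\in[a',k]$, $m\in[m_-,m_+]$, $w\in[0,2]$ and $n\le n_+$. Note that $\gamma\sqrt n\le\Lambda^{-3/2}$. On $F$, (F2) gives

$$\sqrt n\,r(\bar Y_n,m)=g\sqrt n+O(\Lambda^{1/8}+\rho_n^{1/4}),\qquad \log(s/n)=\Lambda+\rho_n+O(\log\Lambda).$$

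If $n\le n_+/8$, then $g\sqrt n\le\sqrt\Lambda/2$ while the budget is at least $\Lambda+\rho_n$, so there is no crossing. If $n_+/8<n\le n_+$, then $\rho_n\le\log8$ and the budget is $\Lambda+(1+w)\Lambda^{3/4}+O(\log\Lambda)$. Consecutive values of $g\sqrt n$ differ by at most $C$. It follows that, on $F$,

$$g^2Q(s,m,w)=\Lambda+(1+w)\Lambda^{3/4}+O(\Lambda^{5/8}). \tag{A.5}$$

*Exchanging steps for budget.* Define

$$\tau=\Lambda^{-3/4}\big[(1+\Lambda^{-1/8})\log(k/a)+\Lambda^{-1/2}\big],$$

which is $o(1)$. We claim that, on $F$, every $\omega\in[0,1]$ satisfies

$$Q(k,m_-,\omega)\le Q(a',m_+,\omega+\tau). \tag{A.6}$$

Let $n$ be the right side. By (A.5), it lies in $(n_+/8,n_+]$, and so $\bar Y_n\in I$. By (F2), replacing $m_+$ with $m_-$ lowers $\sqrt n\,r(\bar Y_n,\cdot)$ by at most $C\Lambda^{-3/2}$.

Put $\ell=\log(k/n)$ and $\ell'=\log(a'/n)$. Both are $\Lambda+O(\log\Lambda)$, and $\ell-\ell'\le\log(k/a)+2/\Lambda$. Therefore

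$$\varphi_{\omega+\tau}(\ell')-\varphi_\omega(\ell)\ge\tau\Lambda^{3/4}(1-C\Lambda^{-1/4})-(1+C\Lambda^{-1/4})\big(\log(k/a)+2/\Lambda\big)\ge\tfrac14\Lambda^{-1/2}.$$

The square roots of the two budgets then differ by at least $1/(C\Lambda)$, which exceeds $C\Lambda^{-3/2}$. So $n$ is also a crossing for $(k,m_-,\omega)$, and (A.6) holds.

*Averaging.* Fix recorded sequences in $F$, and write $q(w)=Q(a',m_+,w)$. This function is non-decreasing. By (A.6), the average over $\omega$ of the right side of (A.4) is at most

$$\int_0^1[q(\omega+\tau)-q(\omega)]\,d\omega=\int_1^{1+\tau}q-\int_0^\tau q\le\tau\,[q(1+\tau)-q(0)].$$

By (A.5), this is at most

$$g^{-2}\,\tau\big[(1+\tau)\Lambda^{3/4}+C\Lambda^{5/8}\big]=g^{-2}\big[(1+o(1))\log(k/a)+o(1)\big].$$

The event $E^c\cup F^c$ contributes $o(g^{-2})$ by (A.3). ∎

We now pass from steps to rounds, which gives the main result.

**Proposition A.4.** In both settings, algorithm 1 satisfies (3) and (4).

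**Proof:** Let $s_k=\lceil uk\rceil$, so that $k/\lambda\le s_k\le k$. All sums below run over this range.

The event $s_k=s$ requires $u\in((s-1)/k,s/k]$. For round $k$ to be a learning round as well, we need $u\in((s-1)/k,(s-1)/(k-1)]$. Hence

$$\mathbb P(s_k=s)\le\frac1{(1-1/\lambda)k},\qquad \mathbb P(s_k=s,\ \text{learning round})\le\frac s{(1-1/\lambda)k^2}. \tag{A.7}$$

Given the search, let $V_s$ be the probability that a repeat round at step $s$ draws arm $i$ as a replacement for an infrequent $A_s$. The infrequent arms have total count below $s/\lambda^2$. The frequent arms thus have total count at least $s/2\ge k/(2\lambda)$, and $V_s\le2\lambda N^i(k)/k$.

Each arm is chosen while infrequent at most $k/(K\lambda^2)$ times up to step $k$. So $V_s$ is non-zero for at most $k/\lambda^2$ steps, and

$$\sum_sV_s\le\frac2\lambda N^i(k). \tag{A.8}$$

*The case $x<K\Lambda^{10}$.* Since $u$ is independent of the search, (A.7) and (A.8) give

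$$\mathbb E[\pi_k^i]\le\frac{1}{(1-1/\lambda)k}\,\mathbb E\sum_s\big(\mathbf 1\{A_s=i\}+V_s\big)\le\frac{1+2/\lambda}{1-1/\lambda}\cdot\frac{\mathbb E[N^i(k)]}k.$$

In this case, $\Lambda\le2\log K\le2\lambda$. Proposition A.2(b) gives the first line of (3).

*The case $x\ge K\Lambda^{10}$.* Now $\lambda\le2\Lambda$. A repeat round pulls arm $i$ only if that arm is frequent. This requires $N^i(k)\ge k/(K\lambda^3)$, and hence $g^2N^i(k)\ge\Lambda^7/8$. By (A.3), (A.7) and (A.8), repeat rounds contribute $o(1)/x$.

For learning rounds, put $a_0=k/\lambda-1$, which is at least $k/\Lambda^2$. Let $M(a)=g^2\mathbb E[N^i(k)-N^i(a)]$. Summation by parts and proposition A.3 give

$$g^2\sum_ss\,\mathbb P(A_s=i)\le a_0M(a_0)+\int_{a_0}^kM(a)\,da\le(1+o(1))(k-a_0)+o(k).$$

Here we used $a_0\log(k/a_0)+\int_{a_0}^k\log(k/a)\,da=k-a_0$. Since $k-a_0=(1-1/\lambda)k+1$, (A.7) shows that learning rounds contribute at most $(1+o(1))/x$. This proves the second line of (3).

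Finally, in the first case, $\Lambda\le\log K+10\log(2\log K)$. In the second case, and for bounded $x$, the product $x\,\mathbb E[\pi_k^i]$ is at most a constant. This proves (4). ∎

We turn to lower bounds, which apply to arbitrary strategies. Consider independent Bernoulli rewards. Under $\mathbb P$, arm 1 has mean $1/2$, a set of $M$ arms has mean $1/2-\delta$, and any remaining arms have mean $1/4$. For $j$ in that set, let $\mathbb P_j$ raise the mean of arm $j$ to $1/2+\theta\delta$, where $0<\theta\le1$. Let $G$ be the event that arm 1 is pulled in round $k$. Put $p=\mathbb P(G)$ and $y=2k\delta^2/M$.

**Proposition A.5.** Let $\delta\to0$, with $y$ bounded and $p$ bounded away from zero. Then

$$\max_j\mathbb P_j(G)\ge p\exp\Big(-(1+\theta)^2y-(1+\theta)\sqrt{2y/p}-o(1)\Big).$$

**Proof:** Let $n_j$ count the pulls of arm $j$ before round $k$. Let $L_j$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P_j$ for the observations before round $k$. Under $\mathbb P$, one pull of arm $j$ adds a term with mean $b=(2+o(1))(1+\theta)^2\delta^2$ and variance $v=(4+o(1))(1+\theta)^2\delta^2$. The martingale $L_j-bn_j$ therefore has second moment $v\,\mathbb E[n_j]$. By the Cauchy–Schwarz inequality,

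$$\mathbb E[L_j\mid G]\le b\,\mathbb E[n_j\mid G]+\sqrt{v\,\mathbb E[n_j]/p}.$$

Since $\sum_jn_j\le k$, the average of the right side over the $M$ arms is at most $bk/M+\sqrt{vk/(Mp)}$. Jensen's inequality gives $\mathbb P_j(G)=\mathbb E[\mathbf 1_Ge^{-L_j}]\ge p\exp(-\mathbb E[L_j\mid G])$. Choose an arm that is no worse than the average. ∎

Fix either divergence. Call $f$ an *envelope* of a $K$-armed strategy if $\mathbb E[\pi_k^i]\le f(x)/x$ for all rounds, all sub-optimal arms, and all Bernoulli problems with means in $[1/4,3/4]$.

**Proposition A.6.** Let $f$ be an envelope of any strategy.

(a) For each $\eta\in(0,1)$, there is an $X_0$ with the following property. If $K\ge X\ge X_0$ and $f(x)/x\to0$ as $x\to\infty$, then $\sup_{x\le X}f(x)\ge(1-\eta)\log X$. Consequently, $\sup f\ge(1-o(1))\log K$ as $K\to\infty$, with no condition on $f$.

(b) We have $\limsup_{x\to\infty}f(x)\ge1$.

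(c) If $R_T\le A\sqrt{KT}$ for all $T$ and all of these problems, where $A\ge1$, then $\sup f\ge8A^2e^{-256A^2-32A}K$.

**Proof:** For (a), suppose that $f\le B=(1-\eta)\log X$ on $(0,X]$. Fix $\theta\in(0,1)$ with $(1+\theta)^3(1-\eta)<1$, and put $M=\lfloor X/\log X\rfloor$. Let $k\to\infty$ with $K$ fixed, and choose $\delta$ so that

$$kD(1/2-\delta,1/2)=(1+\theta)BM.$$

This number is at most $X$, and $y\to(1+\theta)B$.

Under $\mathbb P$, the $M$ arms have total probability at most $1/(1+\theta)$ in round $k$. The arms with mean $1/4$ have total probability $o(1)$. Hence $p\ge\theta/(1+\theta)-o(1)$.

Under $\mathbb P_j$, arm 1 is sub-optimal, with $x=(\theta^2+o(1))(1+\theta)BM\le X$. Hence $\mathbb P_j(G)\le(1+o(1))/(\theta^2M)$. Proposition A.5 now yields

$$\log M\le(1+\theta)^3B+C_\theta(1+\sqrt B),$$

where $C_\theta$ depends only on $\theta$. This is false for large $X$, since $\log M\sim\log X$. For the last claim of (a), take $X=K$. If $f(x)/x$ does not tend to zero, then $\sup f$ is infinite.

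For (b), suppose that $f\le b<1$ for all large $x$. Summing over rounds, each sub-optimal arm is pulled at most $(b+o(1))\log(T)/D(\mu^i,\mu^*)$ times in expectation, on every problem in the class. The Lai–Robbins theorem [1] then applies. When $\mu^*<3/4$, it requires at least $(1-o(1))\log T$ pulls divided by the Bernoulli divergence from $\mu^i$ to $\mu^*$. This contradicts $b<1$ when $\mu^*=1/2$ and $\mu^i$ is close to $1/2$, where the ratio of the two divergences tends to one.

For (c), take $M=K-1$, $\theta=1$ and $\delta=4A\sqrt{K/T}$, and let $T\to\infty$ through even values. The regret bound under $\mathbb P$ gives a round $k\in(T/2,T]$ with $p\ge1/2$. In that round, $y\le64A^2$. Proposition A.5 gives an arm $j$ with

$$\mathbb P_j(G)\ge\tfrac12e^{-256A^2-32A-o(1)}.$$

Under $\mathbb P_j$, arm 1 has $x\ge(16-o(1))A^2K$. Multiplying these two bounds proves the claim. ∎

Together, (4) and proposition A.6(a) show that the smallest constant envelope attainable with $K$ arms is $(1+o(1))\log K$.
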